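# Fractional algorithmic thresholds for compressed sensing and phase retrieval with single-layer random generative priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $d$-dimensional signal produced from $k$ Gaussian latent variables by one random layer with a non-constant Lipschitz activation. For linear and ReLU activations, Aubin, Loureiro, Baker, Krzakala and Zdeborová found that approximate message passing (AMP) needs little more than $k$ measurements. We determine how far this extends. A Newton polygon attached to the activation defines an exponent $\nu$, and for small $k/d$ the threshold of AMP's state evolution is of order $n_*=k^{1/\nu}d^{1-1/\nu}$. This holds for compressed sensing, and for real phase retrieval when the activation has a non-zero mean or first Hermite coefficient. We find all finite values of $\nu$. None lies between $1$ and $3/2$, so the threshold is either of order $k$ or at least of order $k^{2/3}d^{1/3}$.

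The obstruction is not specific to AMP. At small fixed $k/d$ and with inverse-polynomial noise, any algorithm that beats the prior mean by a constant factor from $cn_*$ measurements needs $\Omega(k/\log^2k)$ matrix–vector products. For compressed sensing with finite $\nu$, any fixed accuracy is reached from $Cn_*$ measurements with $O(\log d)$ products.

## 1 Introduction

Compressed sensing uses the structure of a signal to recover it from few measurements. For a signal with $k$ non-zero entries out of $d$, efficient algorithms need $O(k\log(d/k))$ of them [2]. Generative networks describe structure in another way [3], and one would like to know whether it is as easy to exploit.

Aubin et al. [1] studied this question for networks with known random weights. With one layer, and rescaled so that $W\in\mathbb R^{d\times k}$ and $A\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1)$ entries, their model is

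$$z\sim\mathcal N(0,I_k/k),\qquad x^\star=\sigma(Wz),\qquad y=\varphi\big(Ax^\star/\sqrt d+\eta\xi\big).\tag{1}$$

Here $\varphi(t)=t$ for compressed sensing and $\varphi(t)=|t|$ for phase retrieval. We have included a standard Gaussian noise $\xi$; the case treated in [1] is $\eta=0$. Write $\alpha=n/d$ and $\rho=k/d$.

For linear and ReLU activations, [1] found that the threshold $\alpha_{\rm alg}$ of AMP stays close to $\rho$ as $\rho\to0$. This suggests that random generative priors are algorithmically better than sparse ones. Statistically, the activation matters little: for any Lipschitz $\sigma$, $O(k\log(1/\varepsilon))$ noiseless linear measurements give mean squared error $\varepsilon$ [3]. We show that algorithmically it can matter by a power of $d/k$, and we compute that power for every Lipschitz activation.

**Previous results on the role of the activation:** Multi-layer AMP was introduced in [4], and its state evolution was put on a rigorous footing in [5]. For random ReLU networks, recovery guarantees with a number of measurements linear in $k$, up to logarithms, were proved in [6–8].

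In single-index models, the difficulty of a link function is measured by its information exponent [9] or its generative exponent [10]. The information exponents of its powers govern variants of stochastic gradient descent [11]. The closest work is that of Defilippis, Krzakala, Loureiro and Maillard [12]. For an *even* link observed at small signal-to-noise ratio $\lambda$, they show that AMP needs $\Theta(\lambda^{-\beta_\star})$ samples per dimension. Their noise sensitivity exponent $\beta_\star$ is the least power of the link that correlates with the second Hermite polynomial. Our $\nu$ equals this integer for even activations. In general it can be fractional, because the bottleneck can lie at an intermediate overlap that the linear stability analyses of [1, 12] do not see.

As for lower bounds, AMP is optimal for generalised linear models among first-order methods with a constant number of iterations [13]. For the spiked Wigner model it is optimal among polynomials of sublinear degree, under a stability condition [14]. Matrix–vector lower bounds for principal component analysis were proved in [15]. These results do not cover the prior in (1).

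**Summary of results:** Let $\sigma$ be non-constant and Lipschitz, let $\nu\in[1,\infty]$ be the exponent defined in (2) below, and put $n_*=d\rho^{1/\nu}$.

(a) For small $\rho$, the state evolution threshold of compressed sensing satisfies $\alpha_{\rm alg}\asymp\rho^{1/\nu}$. The same holds for phase retrieval if $\sigma$ has a non-zero mean or first Hermite coefficient (Theorem 1).

(b) In both problems, with $n\le cn_*$ and $\eta>0$, we bound the success probability of every algorithm that accesses $W$ and $A$ through matrix–vector products (Theorem 2). For inverse-polynomial $\eta$, the number of products needed is nearly linear in $k$ at fixed $\rho$. It remains polynomial for $d\le k^{1+c}$.

(c) For compressed sensing with $\nu<\infty$ and small $\rho$, over the same range of dimensions, $Cn_*$ measurements and $O(\log d)$ products give any fixed accuracy (Theorem 3).

(d) The finite values of $\nu$ are exactly the numbers $i+p(1-1/s)$ with integers $i,s\ge1$ and $p\ge0$ (Theorem 4). An explicit trigonometric polynomial has $\nu=3/2$.

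The usual activations have $\nu=1$. One has $\nu>1$ exactly when the first two Hermite coefficients vanish, and then the generative prior is polynomially worse than a sparse one for these algorithms. We make no claim about polynomial-time algorithms that read the matrices in full.

## 2 Threshold analysis

Constants $c,C>0$ may change from line to line. They depend only on $\sigma$ unless stated otherwise. We write $G$ for a standard Gaussian variable, $\mathrm{He}_m$ for the monic Hermite polynomials, and $\mu=\mathbb E\sigma(G)$.

### 2.1 The exponent of an activation

For $j,m\ge1$ let

$$\gamma_{jm}=\mathbb E[\sigma(G)^j\,\mathrm{He}_m(G)],\qquad S=\{(j,m):\gamma_{jm}\ne0\}.$$

Since $\sigma$ is not constant, there is a least $m_0$ with $(1,m_0)\in S$. In the coordinatewise order, $S$ has finitely many minimal points, and every point of $S$ dominates one of them. Define

$$f(\theta)=\min_{(j,m)\in S}\,[\,j+\theta(m-2)\,],\qquad \nu=\sup_{\theta\ge0}f(\theta).\tag{2}$$

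Geometrically, $(\nu,2)$ is where the line $m=2$ enters the Newton polygon $\mathrm{conv}(S)+\mathbb R_+^2$.

The intuition is as follows. The measurements reveal each coordinate of $x^\star$ at a signal-to-noise ratio of order $\alpha$. A point $(j,m)\in S$ then turns a squared overlap $q$ with $z$ into one of order $\alpha^jq^{m-1}/\rho$. Progress at every scale $q=\alpha^\theta$ requires $\alpha^\nu\gtrsim\rho$.

The function $f$ is concave and piecewise linear, with $f(0)=1$ and integer slopes at least $-1$. If $\nu<\infty$, let $\theta_*$ be its smallest maximiser and put $\zeta=\theta_*/\nu$. The slope to the right of $\theta_*$ is $0$ or $-1$, so one of the following holds:

- **(A)** $(\nu,2)\in S$.
- **(B)** $\nu=1$ and $(1,1)\in S$.
- **(C)** $\theta_*>0$, and $S$ contains points $(J,1)$ and $(i,m)$ with $m\ge3$ and $J-\theta_*=i+\theta_*(m-2)=\nu$.

In particular, $\nu=1$ if and only if $\gamma_{11}\ne0$ or $\gamma_{12}\neq0$. Also, $\nu=\infty$ if and only if every point of $S$ has $m\ge3$; in that case we put $1/\nu=0$ and $\zeta=1$. Replacing $\sigma$ by $a\sigma+b$ with $a\neq0$ preserves the least $j$ for each $m$, and hence preserves $f$.

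Let $\mathcal M(r,q)=\max_{(j,m)\in S}r^jq^{m-1}$. Since $\mathcal M(r,r^\theta)=r^{\theta+f(\theta)}$, for $r,q,\kappa\in(0,1)$ and $\rho\le1$ we have

$$\mathcal M(r,q)\ge r^\nu q,\qquad \mathcal M(\kappa\rho^{1/\nu},\rho^\zeta)\le\kappa\rho^{1+\zeta}.\tag{3}$$

For $\nu=\infty$, the second inequality follows directly from $m\ge3$.

These quantities control a scalar channel. Let $\Omega,\Xi,N$ be independent standard Gaussians, and set

$$g=\sqrt q\,\Omega+\sqrt{1-q}\,\Xi,\qquad Y=\sqrt r\,\sigma(g)+N,\qquad X=\Xi/\sqrt{1-q}.\tag{4}$$

Write $\bar X$ and $\bar\sigma$ for the conditional means of $X$ and $\sigma(g)$ given $(\Omega,Y)$. Let

$$F(r,q)=\mathbb E\bar X^2,\qquad \mathcal E(r,q)=\mathbb E(\sigma(g)-\bar\sigma)^2 .$$

By data processing, $F$ is non-decreasing in $r$.

**Lemma 1.** *There is $c_0\in(0,1/2)$ such that:*

1. *for $r,q\le c_0$, $\;c\,\mathcal M(r,q)\le F(r,q)\le\|\bar X\|_4^2\le C\mathcal M(r,q)$;*
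2. *for $r,q\le c_0$, $\;\|\bar\sigma-\mu\|_4^2\le C(r+q)^{1/3}$;*
3. *for all $r>0$ and $q\in(0,1)$, $\;F(r,q)\ge c\,q^{m_0-1}/(r^{-1}+1-q)$.*

*Proof.* (1) Let $\mathbb E_0$ treat $\Omega$ and $Y$ as independent standard Gaussians. Put

$$L=\mathbb E_\Xi\, e^{\sqrt r\sigma(g)Y-r\sigma(g)^2/2},\qquad D=\mathbb E_\Xi\big[X e^{\sqrt r\sigma(g)Y-r\sigma(g)^2/2}\big].$$

Then $L$ is the density of the true law of $(\Omega,Y)$, and $\bar X=D/L$. The variable $\sigma(G)$ is sub-Gaussian. For small $r$, Jensen's inequality therefore gives $\mathbb E_0D^2<\infty$ and

$$\mathbb E_0L^p\le\mathbb E e^{p(p-1)r\sigma(G)^2/2}\le C\qquad(p=2,\,-6).$$

We use the identities $\mathbb E\,\mathrm{He}_j(t+N)=t^j$ and

$$\mathbb E[X\,\mathrm{He}_{m-1}(\Omega)\mid g]=q^{(m-1)/2}\,\mathrm{He}_m(g).\tag{5}$$

They give the Hermite expansion

$$D=\sum_{(j,m)\in S}\gamma_{jm}\,r^{j/2}q^{(m-1)/2}\,\frac{\mathrm{He}_j(Y)\,\mathrm{He}_{m-1}(\Omega)}{j!\,(m-1)!}.$$

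The maximum defining $\mathcal M$ is attained at one of the finitely many minimal points, so $\mathbb E_0D^2\ge c\mathcal M$.

Cauchy–Schwarz gives $|\gamma_{jm}|\le C^j\sqrt{j!\,m!}$, and hypercontractivity gives $\|\mathrm{He}_j(G)\|_8\le7^{j/2}\sqrt{j!}$. Summing a geometric series above each minimal point,

$$(\mathbb E_0D^8)^{1/8}\le\sum_{(j,m)\in S}(Cr)^{j/2}(Cq)^{(m-1)/2}\le C\sqrt{\mathcal M}.$$

By Cauchy–Schwarz again, $\mathbb E\bar X^4=\mathbb E_0[D^4L^{-3}]\le C\mathcal M^2$. The lower bound follows from

$$c\mathcal M^2\le(\mathbb E_0D^2)^2\le\mathbb E_0[D^2/L]\;\mathbb E_0[D^2L]\le CF\mathcal M .$$

(2) Since $\sigma(G)$ is sub-Gaussian, every law $\pi$ satisfies $(\mathbb E_\pi\sigma-\mu)^2\le C\,\mathrm{KL}(\pi\|\mathcal N(0,1))$. Applying this to the posterior of $g$ gives $\|\bar\sigma-\mu\|_2^2\le C\,I(g;\Omega,Y)\le C(r+q)$. Interpolate with $\|\bar\sigma-\mu\|_8\le C$.

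(3) Given $\Omega$, comparison with the best linear estimator shows that

$$\mathbb E[\bar X^2\mid\Omega]\ge \frac{r\,\mathbb E[X\sigma(g)\mid\Omega]^2}{\mathrm{Var}(Y\mid\Omega)}.$$

The denominator is at most $1+Cr(1-q)$. By (5) and Bessel's inequality, the numerator has mean at least $r\gamma_{1m_0}^2q^{m_0-1}/(m_0-1)!$. ∎

### 2.2 Algorithmic threshold

Let $\rho_x=\mathbb E\sigma(G)^2$. The noiseless state evolution of [1, 4] tracks the mean squared error $e_t$ on the signal and the latent overlap $q_t$:

$$r_t=\frac{\alpha\,\phi(1-e_t/\rho_x)}{e_t},\qquad e_{t+1}=\mathcal E(r_t,q_t),\qquad \frac{q_{t+1}}{1-q_{t+1}}=\frac{F(r_t,q_t)}{\rho}.\tag{6}$$

Here $\phi(u)=\mathbb E\big[\mathbb E[\Xi\mid\Omega,\varphi(s)]^2\big]\le1$, where $s=\sqrt u\,\Omega+\sqrt{1-u}\,\Xi$. As in [1], $\alpha_{\rm alg}(\rho)$ is the infimum of those $\alpha$ for which $e_t\to0$ from $q_0=\rho_x-e_0=\epsilon$, for all small $\epsilon>0$.

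**Theorem 1.** *Let $\sigma$ be non-constant and Lipschitz. Consider compressed sensing, or phase retrieval with $(\mu,\gamma_{11})\ne(0,0)$. For all small enough $\rho$,*

$$c\,\rho^{1/\nu}\le\alpha_{\rm alg}(\rho)\le C\rho^{1/\nu}.$$

In the excluded case, the Jacobian computed in [1] shows that the uninformative fixed point is linearly stable up to $\alpha=1/2$, for every $\rho$.

*Proof. Lower bound.* Let $v_\sigma=\mathrm{Var}\,\sigma(G)$, take $\kappa$ small, and suppose $\alpha\le\kappa v_\sigma\rho^{1/\nu}/2$. Consider the region $e\ge v_\sigma/2$, $q\le\sqrt\kappa\,\rho^\zeta$, which contains the initial condition.

In this region $r_t\le\kappa\rho^{1/\nu}$. Lemma 1(2) gives $e_{t+1}\ge v_\sigma-C\kappa^{1/6}$. Lemma 1(1) and (3) give $q_{t+1}\le F/\rho\le C\kappa\rho^\zeta$. So the region is invariant for small $\kappa$.

*Upper bound.* Put $o_t=q_t/(1-q_t)$, which is positive by Lemma 1(3). Ignoring $Y$ in (4) gives

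$$e_{t+1}\le\min\{C(1-q_t),\ \rho_x-\mu^2-\gamma_{11}^2q_t\}.\tag{7}$$

It therefore suffices to show that $o_{t+2}\ge2\min(o_t,o_{t+1})$ for all $t$.

For compressed sensing, $\phi=1$. For phase retrieval, projecting $\Xi$ on $\Omega\,(s^2-\mathbb E[s^2\mid\Omega])$ gives

$$\phi(u)\ge\frac{4u(1-u)}{12u(1-u)+2(1-u)^2}\ge\frac u3 .$$

Consider first compressed sensing, or phase retrieval with $\mu\ne0$. By (7), $\phi\ge c$ after the first step. If $\nu=\infty$, then $e_{t+1}\le1/r_t\le e_t/(c\alpha)$, and a large constant $\alpha$ suffices.

If $\nu<\infty$, put $r_-=C_1\rho^{1/\nu}$ with $C_1$ large, and take $\rho$ so small that $r_-\le c_0$. For $\alpha\ge Cr_-$, (7) gives $r_{t+1}\ge r_-/(1-q_t)$. There are two cases.

- If $q_{t+1}\le c_0$, Lemma 1(1) and (3) give $o_{t+2}\ge c\,r_-^\nu q_{t+1}/\rho\ge 2o_{t+1}$.
- If $q_{t+1}>c_0$, Lemma 1(3) gives $o_{t+2}\ge c\,(r_-/\rho)\min(o_t,o_{t+1})$, and $r_-/\rho\ge C_1$.

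There remains phase retrieval with $\gamma_{11}\ne0$, where $\nu=m_0=1$. Now (7) gives $r_{t+1}\ge c\alpha o_t$. Lemma 1(3) then gives $o_{t+2}\ge(c/\rho)\min(\alpha o_t,o_{t+1})$, which suffices for $\alpha\ge C\rho$ and small $\rho$. ∎

### 2.3 Lower bound for matrix–vector algorithms

A *$T$-query algorithm* sees $y$ and adaptively requests at most $T$ exact products of $W$, $W^\top$, $A$ or $A^\top$ with vectors of its choice. It may use randomness and unlimited computation. This covers AMP, gradient descent and Langevin dynamics on $z$, and spectral methods run by power iteration. With $k+n$ queries, an algorithm can read both matrices.

Recall that $n_*=k^{1/\nu}d^{1-1/\nu}$, and put $k_*=k\rho^\zeta$.

**Theorem 2.** *Let $\sigma$ be non-constant and Lipschitz, and let $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\sigma$ and $\varepsilon$, with the following property. If $2\le k\le d$, $0<\eta\le1$ and $n\le cn_*$, then for both choices of $\varphi$ the output $\hat x$ of every $T$-query algorithm satisfies*

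$$\Pr\Big(\|\hat x-x^\star\|^2\le(1-\varepsilon)\|x^\star-\mu\mathbf 1\|^2\Big)\le C\,\frac{(T+d/k)\,\log d\,\log(d/\eta)}{k_*}.$$

The noise enters only through $\log(1/\eta)$. At fixed $\rho$, for instance, even $\eta=e^{-\sqrt k}$ leaves a polynomial bound.

The proof compares the true experiment with one in which every answer comes from scalar Gaussian channels. Gaussian conditioning on adaptive products is standard [15, 16], and a related use of continuous-time observations for tensor queries appears in [17]. We use the standard inequality

$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}.\tag{8}$$

We also need the fact that a few directions capture little more than the posterior mean.

**Lemma 2.** *Let $(X_i,O_i)_{i\le N}$ be i.i.d., with $N\le d$ and $X_i$ real and sub-Gaussian. Put $\bar X_i=\mathbb E[X_i\mid O_i]$. Let $t\geq1$, and let $\Pi$ be an orthogonal projection of rank at most $t$ that depends only on $(O_i)$ and on independent randomness. With probability at least $1-2e^{-t}$,*

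$$\|\Pi X\|^2\le CN\|\bar X_1\|_4^2+Ct\log d,$$

*where $C$ depends only on the sub-Gaussian norm.*

*Proof.* For small $c$, Cauchy–Schwarz and Jensen give

$$\mathbb Ee^{c\bar X_1^2}\le1+c\,\mathbb E[\bar X_1^2e^{c\bar X_1^2}]\le1+C\|\bar X_1\|_4^2 .$$

Hence $\|\bar X\|^2\le CN\|\bar X_1\|_4^2+Ct$ with probability at least $1-e^{-t}$.

Let $X'$ be an independent copy of $X$ given $(O_i)$. Split $X-X'=D'+D''$, where $D'$ keeps the entries of modulus at most $K=C\sqrt{\log d}$. Put $\lambda=1/(4K^2)$.

Given $(O_i)$ and $\Pi$, the entries of $D'$ are independent, symmetric and bounded by $K$. With a standard Gaussian vector $\Gamma$, Hoeffding's lemma gives

$$\mathbb Ee^{\lambda\|\Pi D'\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle\Pi\Gamma,D'\rangle}\le\mathbb Ee^{\|\Pi\Gamma\|^2/4}\le e^t .$$

By the choice of $K$, also $\mathbb Ee^{\lambda\|D''\|^2}\le(1+1/d)^N\le e$. Jensen and Cauchy–Schwarz now give $\mathbb Ee^{\lambda\|\Pi(X-\bar X)\|^2/4}\le e^t$. Markov's inequality finishes the proof. ∎

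*Proof of Theorem 2.* Fix a small constant $\kappa=\kappa(\sigma,\varepsilon)$, and assume $n\le\kappa^2n_*$. Set

$$r=\kappa\rho^{1/\nu},\qquad q=\kappa^{1/2}\rho^\zeta,\qquad t=\kappa^2k_*/\log d .$$

The constants $C$ below do not depend on $\kappa$.

**Step 0: reductions.** It suffices to treat $\varphi(t)=t$, since an algorithm can take absolute values itself. One extra query, $A\mathbf 1$, and a rescaling reduce to $\mu=0$ and $\rho_x=1$. An algorithm can add noise, so we may take $\eta\le1/d$.

Fix the algorithm's randomness and make $A\hat x$ its last query. Orthonormalise the queries within each of the four families, skipping redundant ones. Let $T$ count all queries. We may assume that $T\le t$ and that $t$ is large, since otherwise the claimed bound exceeds one.

Finally, put $\eta'=\eta/d^2$ and generate the data from

$$g=Wz+\eta'\xi',\qquad x=\sigma(g),\qquad y=Ax/\sqrt d+\eta\xi,$$

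where $\xi'$ is standard Gaussian. This changes the law of $(z,W,A,y)$ by at most $C\sqrt n\,\eta'/\eta\le C/d$ in total variation. Moreover, $\|x-x^\star\|\le1$ with probability at least $1-C/d$.

**Step 1: the law of an answer.** Both layers have the form $s=Mh+\epsilon\cdot\text{noise}$, with

$$(M,h,s,\epsilon)=(W,z,g,\eta')\quad\text{or}\quad(A,x/\sqrt d,y,\eta).$$

Given $\Theta=(z,g,y)$, the two matrices are independent.

For either layer, let $U$ and $V$ be the spans of the previous left and right queries. Write $P_U$ for the projection on $U$ and $P_U^\perp=I-P_U$. Put

$$v=\epsilon^2+\|P_V^\perp h\|^2,\qquad R=P_U^\perp(s-MP_Vh)/v .$$

Given $\Theta$ and the past, $B=P_U^\perp MP_V^\perp$ is a standard Gaussian block conditioned on $Bh+\epsilon P_U^\perp(\text{noise})=vR$.

The new part of an answer, which we call its *innovation*, is $Bw$ for a right query $w$ and $B^\top u$ for a left query $u$. The rest of the answer is determined by the past. Gaussian conditioning gives

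$$\begin{aligned}Bw&\sim\mathcal N\big(aR,\ (1-a^2/v)P_U^\perp\big),& a&=\langle w,h\rangle,\\ B^\top u&\sim\mathcal N\big(aP_V^\perp h,\ P_V^\perp-P_V^\perp hh^\top P_V^\perp/v\big),& a&=\langle u,R\rangle .\end{aligned}\tag{9}$$

Let $v_0=\epsilon^2+\|h\|^2$. In both layers $\mathbb E(v_0-1)^2\le C/k$. For the second layer, this follows by conditioning on $z$ and using $|\mathbb E\sigma(\tau G)^2-1|\le C|\tau^2-1|$ for $\tau\ge0$. Hence the event $\mathcal G$ that $|v_0-1|\le1/4$ in both layers has probability at least $1-C/k$.

**Step 2: two experiments.** Give each family of queries a budget for $\sum a^2$:

| Family | $W$ | $W^\top$ | $A$ | $A^\top$ |
|---|---|---|---|---|
| Budget | $q$ | $\kappa^{3/4}k_*$ | $\varepsilon/4$ | $rd=\kappa n_*$ |

In the first experiment, run the algorithm on the data of Step 0. When a query is posed, stop without answering if $\mathcal G$ fails or if the query takes its family over budget. Otherwise record a *hint* $\hat a$, followed by the innovation. The hint is $a$ rounded towards zero to a multiple of $\delta=d^{-3}$, and the algorithm does not see it. Let $\mathbb P$ be the law of $\Theta$ and the record.

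In the second experiment, with law $\mathbb Q$, the vectors $\sqrt k\,z$, $g$ and $y$ are independent standard Gaussians, and $x=\sigma(g)$. Run the same algorithm, drawing each hint uniformly from $\{\text{stop}\}\cup(\delta\mathbb Z\cap[-d,d])$. Stop if the hint says so, or if it takes $\sum\hat a^2$ over budget. Otherwise draw the innovation from

$$\mathcal N\big(\hat a\hat R,\ (1-\hat a^2/\hat v)P_U^\perp\big)\ \text{ (right query)},\qquad \mathcal N\big(\hat aP_V^\perp h,\ P_V^\perp\big)\ \text{ (left query)}.\tag{10}$$

Here

$$\hat v=1-\sum_l\hat a_l^2,\qquad \hat R=P_U^\perp\Big(s-\sum_l\hat a_lb_l\Big)\Big/\hat v,$$

where the sums run over the earlier right queries of the layer and $b_l$ are their innovations.

Under $\mathbb P$, on $\mathcal G$, we always have $v\in[\frac12,\frac54]$, $\hat v\in[\frac34,1]$ and

$$|v-\hat v|\le|v_0-1|+T\delta,\qquad\|vR-\hat v\hat R\|\le\|M\|T\delta .\tag{11}$$

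**Step 3: the experiments are close.** We claim that

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le C(T+d/k)\log(d/\eta).\tag{12}$$

The chain rule gives four kinds of terms.

- *The law of $\Theta$.* Under $\mathbb P$, $s$ given $h$ is $\mathcal N(0,v_0I)$. Since $v_0\ge\epsilon^2$, we have $v_0-1-\log v_0\le C(v_0-1)^2\log(1/\epsilon)$. The cost is at most $C(d/k)\log(d/\eta)$.
- *Hints and stopping.* These are deterministic under $\mathbb P$ given $\Theta$ and the past. Each costs at most $C\log d$.
- *Left innovations.* The covariances in (9) and (10) differ in one eigenvalue, $\epsilon^2/v$ against $1$. Each innovation costs at most $\frac12\log(v/\epsilon^2)+\frac12\delta^2\|h\|^2\le C\log(d/\eta)$.
- *Right innovations.* Both variances are bounded below, and $\|vR\|\le\|s\|+2\|M\|$. By (11), each innovation costs at most
$$C\|aR-\hat a\hat R\|^2+Cd\Big(\frac{a^2}v-\frac{\hat a^2}{\hat v}\Big)^2\le C\big(d+\|s\|^2+\|M\|^2\big)\big(a^2(v_0-1)^2+T^2\delta^2\big).$$
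 Now $\sum a^2\le1$, and $\mathbb E[\|s\|^2+\|M\|^2\mid h]\le Cd$ when $v_0\le5/4$. So the expected total is at most $Cd/k$.

Adding these terms proves (12).

**Step 4: realising $\mathbb Q$ by scalar channels.** For each layer, let $(\omega_\tau)_{\tau\le1}$ be a Brownian motion with endpoint $\omega_1=s$. Let $H_\tau=\tau h+\beta_\tau$, where $\beta$ is an independent Brownian motion.

Each family has a clock $\tau=\sum\hat a^2$. Answer a right or a left query, respectively, with

$$P_U^\perp(\omega_{\tau+\hat a^2}-\omega_\tau)/\hat a\qquad\text{or}\qquad P_V^\perp(H_{\tau+\hat a^2}-H_\tau)/\hat a .$$

If $\hat a=0$, use projected fresh Gaussian noise instead.

The left innovations clearly have the law (10). For the right ones, put $Z_\tau=(s-\omega_\tau)/(1-\tau)$. By telescoping, $\hat v=1-\tau$ and $\hat R=P_U^\perp Z_\tau$. Given $s$, the process $Z_\tau-s$ is a Brownian motion run at time $\tau/(1-\tau)$. For $\tau'=\tau+\hat a^2$,

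$$\omega_{\tau'}-\omega_\tau=\hat a^2Z_\tau-(1-\tau')(Z_{\tau'}-Z_\tau),$$

which gives (10).

No clock exceeds its budget. So the record depends on $z$ only through coordinatewise Gaussian observations of $\sqrt k\,z$, at signal-to-noise ratio $\kappa^{3/4}k_*/k$. It depends on $g$ only through the first layer's $\omega$ up to time $q$ and the second layer's $H$ up to time $rd$. The endpoints of these two paths are sufficient statistics, and their coordinates are independent copies of the channel (4).

**Step 5: bounds under $\mathbb Q$.** From now on, spans and sums include the unanswered query, if there is one. Subscripts $W$ and $A$ indicate the layer. Each of the following bounds fails with probability at most $Ce^{-t}$.

Apply Lemma 2 to $\sqrt k\,z$, and then to $x$ using Lemma 1(2). For small $\kappa$ this gives

$$\|P_{V_W}z\|^2\le C\kappa^{3/4}\rho^\zeta\le q,\qquad \|P_{V_A}x\|^2\le C\kappa^{1/6}d\le\varepsilon d/4 .\tag{13}$$

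Next fix a layer, and let $\bar\tau\le1/4$ be its right budget. Let $u_l$ be the query at step $l$ if it is a left query of this layer, and $0$ otherwise. Let $\tau_l$ be the right clock before step $l$. Then

$$\Sigma:=\sum_l\langle u_l,\hat R_l\rangle^2\le2\|P_UZ_{\bar\tau}\|^2+2\sum_l\langle u_l,Z_{\bar\tau}-Z_{\tau_l}\rangle^2 .$$

To bound the last sum, fix a unit vector $p\in\mathbb R^T$ and set $\tau_{T+1}=\bar\tau$. Summation by parts gives

$$\sum_lp_l\langle u_l,Z_{\bar\tau}-Z_{\tau_l}\rangle=\sum_l\Big\langle\sum_{l'\le l}p_{l'}u_{l'},\ Z_{\tau_{l+1}}-Z_{\tau_l}\Big\rangle .$$

Condition on $\Theta$ and on all randomness other than this layer's $\omega$. Then $u_1,\dots,u_l$ and $\tau_{l+1}$ are determined by $\omega$ up to time $\tau_l$. The non-zero $u_l$ are orthonormal. So the right side is a martingale with conditionally Gaussian increments, of total variance at most $\bar\tau/(1-\bar\tau)\le1$. A union bound over a $\frac12$-net of at most $5^T$ vectors $p$ shows that

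$$\sum_l\langle u_l,Z_{\bar\tau}-Z_{\tau_l}\rangle^2\le Ct .$$

In the first layer, each coordinate of $Z_q$ is the variable $X$ of (4). Lemma 2, Lemma 1(1) and (3) give

$$\|P_UZ_q\|^2\le Cd\,\mathcal M(r,q)+Ct\log d\le C\kappa k_* .$$

In the second layer, a chi-squared bound gives $\|Z_{\bar\tau}\|^2\le C(n+t)\le C\kappa^2n_*$. Hence, for small $\kappa$,

$$\Sigma_W\le\kappa^{3/4}k_*/16,\qquad\Sigma_A\le\kappa n_*/16 .\tag{14}$$

**Step 6: conclusion.** The events (13) and (14) depend only on $\Theta$ and the record. By (8) and (12), they fail under $\mathbb P$ with probability at most $C(T+d/k)\log(d/\eta)/t$.

Suppose they hold. Suppose also that $\mathcal G$ holds, that $\|W\|,\|A\|\le d$ and that $\|x-x^\star\|\le1$; these fail with probability at most $C/k$.

By (13), neither right budget is exceeded. By (11), each left family satisfies $\sum a^2\le8\Sigma+8/d$, so by (14) neither left budget is exceeded. The run was therefore never stopped, and $\hat x\in V_A$. Since $\|x\|^2\ge d/2$ on $\mathcal G$,

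$$\|\hat x-x\|^2\ge\|x\|^2-\varepsilon d/4\ge(1-\varepsilon/2)\|x\|^2 .$$

As $d\ge t$ is large, this implies $\|\hat x-x^\star\|^2>(1-\varepsilon)\|x^\star\|^2$. ∎

### 2.4 A matching algorithm

We now show that the order $n_*$ in Theorem 2 cannot be increased for compressed sensing. Unlike (6), the algorithm needs no initial overlap. Its ingredients are familiar: a spectral estimator as in [18], and Hermite tensor iterations as in [10]. The polygon says which of them to combine. Running time counts real arithmetic operations and evaluations of $\sigma$.

**Theorem 3.** *Let $\sigma$ be non-constant and Lipschitz with $\nu<\infty$, and let $\varepsilon>0$. There is $C=C(\sigma,\varepsilon)$ with the following property. Suppose $\varphi(t)=t$, $0\le\eta\le1$, $\rho\le1/C$, $k_*\ge C$ and $n\ge Cn_*$. Then a polynomial-time algorithm with $O(\log d)$ queries achieves $\|\hat x-x^\star\|^2\le\varepsilon d$ with probability at least $1-\varepsilon$.*

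*Proof.* The algorithm does not depend on $\varepsilon$. So it suffices to obtain error $o(d)$ in probability whenever $\rho\to0$, $k_*\to\infty$ and $n/n_*\to\infty$.

Add noise to make $\eta=1$, and set half of the measurements aside. Discard more if necessary, so that the remaining rate satisfies $\alpha\le\rho^{1/(2\nu)}$. Then $\alpha\to0$ and $K:=\alpha/\rho^{1/\nu}\to\infty$.

Condition on $z=\tau\bar z$, where $\|\bar z\|=1$; we may assume $\tau\to1$. Since $\|W\|=O(\sqrt d)$ with high probability, it is enough to find $u=\bar z+o(1)$ and return $\sigma(Wu)$.

*Back-projection.* Let $b=A^\top y/\|y\|$, $h=x^\star/\sqrt d$, $v=1+\|h\|^2$ and $\bar v=\mathbb E[v\mid z]$. As in (9), the law of $b$ given $(W,y)$ is $\mathcal N(\|y\|h/v,\ I-hh^\top/v)$. Its divergence from $\mathcal N(\sqrt{n/\bar v}\,h,\ I)$ is at most

$$\tfrac12\log v+\tfrac12\big(\|y\|/\sqrt v-\sqrt{nv/\bar v}\big)^2 .$$

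This has bounded mean, because $\|y\|^2/v\sim\chi_n^2$ and $\mathrm{Var}(v\mid z)\le C/d$.

By (8), we may therefore work in the model where the pairs $(w_l,b_l)$ are i.i.d. Here $w_l$ is the $l$-th row of $W$, and

$$b_l=\lambda\sigma(\tau\langle w_l,\bar z\rangle)+N_l,\qquad N_l\sim\mathcal N(0,1),\qquad\lambda=\sqrt{\alpha/\bar v}.$$

*Case (A).* Choose a bounded $\psi$ with $\mathbb E[\psi(G)\mathrm{He}_j(G)]=\mathbf 1_{j=\nu}$ for $0\le j\le\nu$. A suitable polynomial restricted to $[0,1]$ will do. Then $\mathbb E\psi(t+G)=t^\nu/\nu!+O(|t|^{\nu+1})$. So the matrix

$$\frac1d\sum_l\psi(b_l)(w_lw_l^\top-I)$$

has mean $\lambda^\nu(\gamma_{\nu2}/\nu!+o(1))\,\bar z\bar z^\top$.

By Bernstein's inequality and a net, its deviation in operator norm is $O(\sqrt\rho)=o(\lambda^\nu)$ with high probability. Thus $O(\log k)$ power iterations from a random start give $\pm\bar z+o(1)$. Choose the sign with the smaller residual on the reserved measurements. This works because a candidate $\hat x$ has i.i.d. Gaussian residuals of variance $1+\|\hat x-x^\star\|^2/d$.

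*Cases (B) and (C).* A *$(j,m)$-step* takes a unit vector $u$ and a fresh batch of $N$ rows. It returns the normalisation of

$$\frac{\mathrm{sign}(\gamma_{jm})}N\sum_l\mathrm{He}_j(b_l)\Big[\mathrm{He}_{m-1}(\langle w_l,u\rangle)\,w_l-(m-1)\,\mathrm{He}_{m-2}(\langle w_l,u\rangle)\,u\Big],$$

and costs two queries. For $m=1$ the bracket is $w_l$, and no input is needed. This vector has mean $\lambda^j(|\gamma_{jm}|+o(1))\langle u,\bar z\rangle^{m-1}\bar z$ and covariance at most $(C/N)I$.

Suppose $\langle u,\bar z\rangle\ge\sqrt q$, and put $\mathsf s=(N/k)\,\alpha^jq^{m-1}$. Apply Chebyshev's inequality along $\bar z$, and Markov's inequality orthogonally to it. For any $\Lambda>0$, the new overlap is positive and its square $q'$ satisfies

$$\frac{q'}{1-q'}\ge\frac{\mathsf s}\Lambda,\qquad\text{except with probability}\quad\frac C{k\mathsf s}+\frac C\Lambda .\tag{15}$$

In case (B), one $(1,1)$-step on all rows has $\mathsf s=K$. Taking $\Lambda=\sqrt K$ finishes the proof.

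In case (C), use $\lfloor2^{-t}d\rfloor$ rows at step $t$. The first step is a $(J,1)$-step and the others are $(i,m)$-steps. With $q_*=\rho^\zeta$, the relations in (C) give

$$\alpha^J/\rho\ge Kq_*,\qquad\alpha^i/\rho\ge Kq_*^{-(m-2)} .$$

So step $t$ has $\mathsf s\ge cK8^tq_*$, either if $t=1$ or if the previous squared overlap is at least $4^{t-1}q_*$. The second case uses $m\ge3$.

Taking $\Lambda=2^t\sqrt K$ in (15) yields $q_t/(1-q_t)\ge c\sqrt K\,4^tq_*$. While $4^tq_*\le1/2$, this gives $q_t\ge4^tq_*$ and the induction continues. At the first $t$ with $4^tq_*>1/2$, it gives $q_t\to1$.

There are $O(\log d)$ steps, every batch has at least $cd\sqrt{q_*}\geq ck_*$ rows, and the failure probabilities sum to $o(1)$. ∎

## 3 Phase diagrams

Near the origin of the $(\rho,\alpha)$-plane, accurate compressed sensing is statistically possible above a line $\alpha=C\rho$. By Section 2, the easy region begins only at $\alpha\asymp\rho^{1/\nu}$. We now determine which of these shapes occur.

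### 3.1 The possible exponents

**Theorem 4.** *The finite values of $\nu$ over non-constant Lipschitz activations are exactly*

$$i+p\,(1-1/s),\qquad\text{with integers } i,s\ge1,\ p\ge0 .$$

*Each is attained by a bounded smooth Lipschitz activation with positive mean.*

In increasing order, the values begin

$$1,\quad\tfrac32,\ \tfrac53,\ \tfrac74,\ \dots,\quad2,\quad\tfrac73,\ \tfrac52,\ \tfrac{13}5,\ \dots,\quad3,\ \dots$$

Because the mean is positive, Theorem 1 shows that each value also occurs in phase retrieval.

Functions whose powers have many vanishing Hermite coefficients were constructed in [10, 19]. Here we must also prescribe which coefficients survive.

**Lemma 3.** *Fix $J,M\ge1$. Every sufficiently small array in $\mathbb R^{J\times M}$ equals $(\gamma_{jm})_{j\le J,\,m\le M}$ for some smooth Lipschitz $\sigma:\mathbb R\to[0,J]$.*

*Proof.* By Vandermonde's determinant, there are numbers $a_{lj}$ with $\sum_{l=0}^Jl^{j'}a_{lj}=\mathbf 1_{j=j'}$ for $0\le j'\le J$ and $1\le j\le J$. Choose continuous, compactly supported functions $\psi_m$ with $\mathbb E[\psi_m(G)\mathrm{He}_{m'}(G)]=\mathbf 1_{m=m'}$ for $1\le m,m'\le M$.

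For $\Gamma$ in a small closed ball of radius $\epsilon$ about $0\in\mathbb R^{J\times M}$, the numbers

$$\pi_l(u)=\frac1{J+1}+\sum_{j,m}\Gamma_{jm}\,a_{lj}\,\psi_m(u),\qquad 0\le l\le J,$$

form a probability vector for every $u$. They satisfy $\sum_ll^j\,\mathbb E[\pi_l(G)\mathrm{He}_m(G)]=\Gamma_{jm}$.

Partition $\mathbb R$ into cells of length $1/N$. Split the cell with left endpoint $u$ into consecutive intervals of relative lengths $\pi_0(u),\dots,\pi_J(u)$, and assign them the values $0,\dots,J$. Convolve this step function with a smooth probability density supported in $[-N^{-2},N^{-2}]$. The result $\sigma_\Gamma$ is smooth and Lipschitz. It differs from the step function on a fraction $O(J/N)$ of each cell.

Let $\Phi(\Gamma)$ be the array of coefficients of $\sigma_\Gamma$. The map $\Phi$ is continuous. By convergence of Riemann sums, $\Phi(\Gamma)\to\Gamma$ uniformly as $N\to\infty$.

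Fix $N$ with $\|\Phi(\Gamma)-\Gamma\|\le\epsilon/2$. For any target $\Gamma^*$ of norm at most $\epsilon/2$, the map $\Gamma\mapsto\Gamma^*+\Gamma-\Phi(\Gamma)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(\Gamma)=\Gamma^*$. ∎

*Proof of Theorem 4.* In cases (A) and (B), $\nu$ is an integer. In case (C), $\theta_*=(J-i)/(m-1)$, so $\nu$ has the stated form with $p=J-i$ and $s=m-1$.

Conversely, $1+\tanh$ has $\nu=1$. Every other listed value $\nu_0$ has a representation with $p\ge1$ and $s\ge2$; for integers, take $p=s=2$. Put $J=i+p$ and $\theta=p/s$, and choose $M\ge s+1$ with $1+\theta(M-1)\ge\nu_0$.

Lemma 3 gives an activation whose only points of $S$ with $j\le J$ and $m\le M$ are $(J,1)$ and $(i,s+1)$. At $\theta$, their two lines in (2) both equal $\nu_0$, and their slopes have opposite signs. Every point with $j>J$ or $m>M$ gives at least $\nu_0$ there. Hence $\nu=\nu_0$. The activation is non-negative and non-constant, so its mean is positive. ∎

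### 3.2 Explicit activations

Small exponents arise from elementary functions. Let

$$\sigma_1(t)=\sin2t+\cos2t-e^{-3/2}(2\sin t+4\cos t),\qquad\sigma_2(t)=\sin t-e^{-1/2}\,t .$$

Gaussian integration by parts gives $\gamma_{jm}=\mathbb E[(\sigma^j)^{(m)}(G)]$.

For $\sigma_1$ we find $\gamma_{11}=\gamma_{12}=0$, $\gamma_{13}=-6e^{-2}$ and

$$\gamma_{21}=2\,(2e^{-8}-9e^{-6}+8e^{-5}-e^{-2})\neq0 .$$

Thus $f(\theta)=\min(1+\theta,\,2-\theta)$.

For the odd function $\sigma_2$, every point of $S$ has $j+m$ even. We find $\gamma_{11}=0$, $\gamma_{13}=-e^{-1/2}$ and $\gamma_{22}=2e^{-2}$. Thus $f(\theta)\le\min(1+\theta,2)$ and $f(1)=2$.

| Activation | $\nu$ | Measurements $n_*$ | Query scale $k_*$ |
|---|---|---|---|
| linear, ReLU, tanh, absolute value | $1$ | $k$ | $k$ |
| $\sigma_1$ | $3/2$ | $k^{2/3}d^{1/3}$ | $k\rho^{1/3}$ |
| $\sigma_2$ | $2$ | $\sqrt{kd}$ | $k\rho^{1/2}$ |

For example, take compressed sensing with $\sigma_1$, $d=k^{3/2}$ and inverse-polynomial noise.

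- With unrestricted access to the matrices and unlimited computation, $O(k)$ measurements give any fixed accuracy [3].
- With $ck^{7/6}$ measurements, beating the prior mean by a constant factor takes $\Omega(k^{5/6}/\log^2k)$ products.
- With $Ck^{7/6}$ measurements, $O(\log k)$ products give any fixed accuracy.

A $k$-sparse signal in the same dimension needs only $O(k\log k)$ measurements.

## 4 Conclusion and perspectives

For compressed sensing with one Lipschitz layer, the scaling $\alpha_{\rm alg}\asymp\rho$ seen in [1] holds exactly when the first or second Hermite coefficient of the activation is non-zero. Otherwise the threshold is at least of order $\rho^{2/3}$, and the Newton polygon gives its exact order. With inverse-polynomial noise and fixed $\rho$, no algorithm making $o(k/\log^2k)$ matrix–vector products improves on that order.

Three questions remain open. The first is to extend Theorem 2 to other models of computation, such as low-degree polynomials. The second is to find how the polygons of several layers combine. The third concerns wide committee machines with non-even activations and $\beta_\star>1$. For these, [12] derives a lower bound with exponent $3/2$ for specialisation and asks whether the true exponent is $\beta_\star$. The example $\sigma_1$ has $\beta_\star\geq2$ but $\nu=3/2$. This suggests that $3/2$ can be the true exponent there as well, though we have not proved it.

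## References

[1] B. Aubin, B. Loureiro, A. Baker, F. Krzakala, L. Zdeborová. Exact asymptotics for phase retrieval and compressed sensing with random generative priors. arXiv:1912.02008.

[2] D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.

[3] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[4] A. Manoel, F. Krzakala, M. Mézard, L. Zdeborová. Multi-layer generalized linear estimation. *ISIT*, 2017.

[5] C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. arXiv:2109.11905.

[6] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.

[7] P. Hand, O. Leong, V. Voroninski. Compressive phase retrieval: optimal sample complexity with deep generative priors. arXiv:2008.10579.

[8] C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237.

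[9] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[10] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

[11] K. Tsiolis, A. Mousavi-Hosseini, M. Erdogdu. From information to generative exponent: learning rate induces phase transitions in SGD. arXiv:2510.21020.

[12] L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.

[13] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[14] D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[15] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

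[16] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 2011.

[17] Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.

[18] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. arXiv:1708.05932.

[19] K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. *COLT*, 2024.
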